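\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{parskip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}

\title{The General Graph Matching Game with Random Weights:\\ Universality for the Core}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The core of a matching game on a general graph may be empty. We determine how often this happens when the weights are random, and show that the answer is largely independent of their distribution.

Let the number $n$ of agents be even and let the weights be i.i.d. Assume that a weight is positive with probability at least $n^{-1/2}$, and that on the positive axis its density is within a factor $L$ of some log-concave density. We prove that the core is non-empty with probability $\Theta(n^{-1/4})$, with constants depending only on $L$. Under the same assumptions, two further quantities are of order $\sqrt n$ in probability: the number of agents whose profit is scaled down in Vazirani's $2/3$-approximate core imputation, and the number of agents at which the optimal fractional matching changes when one agent leaves.

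For a fixed log-concave density with a Gumbel-type upper tail, such as the Gaussian, exponential or logistic density, the leading constant is universal as well. In this case the probability is asymptotic to
\[ \frac{2^{3/4}\,e\,\sqrt{\pi}}{\Gamma(1/4)}\; n^{-1/4} \;=\; (2.2349\ldots)\, n^{-1/4}. \]
\end{abstract}

\section{Introduction}

In a matching game, agents earn money in pairs, and the core consists of those divisions of the total earnings that no coalition can improve upon by itself. Shapley and Shubik \cite{SS} showed that such a division always exists if the underlying graph is bipartite. In a general graph, one triangle can rule it out. The best worst-case substitute is the $2/3$-approximate core; see Faigle and Kern \cite{FK} and Vazirani \cite{Vaz}. Vazirani's mechanism also locates the obstruction. It computes an optimal fractional matching and scales down the profits of exactly those agents who lie on its half-integral odd cycles.

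These results do not say how serious the obstruction is in a typical game. Consider the tennis club of \cite{EK,BKP,Vaz}, with an even number $n$ of members, and suppose that the earnings of the possible doubles teams are independent draws from one distribution. How likely is it that the prize money can be shared so that no group wants to leave? How many players does the mechanism penalize? How far does the disruption spread if one player resigns? Since the distribution of earnings is rarely known, the answers are useful mainly to the extent that they do not depend on it.

We answer these questions for a large non-parametric class of distributions. We assume that a weight is positive with probability at least $n^{-1/2}$, and that its density on the positive axis is within a constant factor of a log-concave density. Theorem \ref{thm.main} shows that the core is then non-empty with probability $\Theta(n^{-1/4})$, that typically order $\sqrt n$ agents are penalized, and that one resignation typically changes the optimal fractional matching at order $\sqrt n$ agents. Some assumption on the distribution is necessary (Example \ref{ex.heavy}). For a fixed log-concave density with a Gumbel-type tail, Theorem \ref{thm.sharp} gives the exact asymptotics of the probability and the limit law of the number of penalized agents. Neither depends on the density.

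The analogous question without money has a long history. Gusfield and Irving \cite{GI} conjectured that a random instance of the stable roommates problem is solvable with probability tending to zero. Pittel \cite{Pit} proved a lower bound of order $n^{-1/2}$, and Chin and Michelen \cite{CM} recently settled the conjecture with the upper bound $n^{-1/17}$. From simulations, Mertens \cite{Mer} predicted the order $n^{-1/4}$, which is the order we obtain with transferable utility. In a different direction, Chiappori, Galichon and Salani\'e \cite{CGS} showed that a transferable utility roommates market is stable if there is an even number of agents of each type.

The \emph{value} of random matching problems is well understood through the work of M\'ezard and Parisi \cite{MP}, Aldous \cite{Ald} and W\"astlund \cite{Was}; the last of these also treats the LP-relaxation. Lucibello, Malatesta, Parisi and Sicuro \cite{LMPS} studied the relaxation, and the role of its odd cycles, by the replica method and by simulation. We are not aware of a published theorem giving the order of the probability that the relaxation is tight. Exact computations in this area usually rest on the memorylessness of exponential costs, and nothing of that kind is available for the distributions considered here.

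Our proof begins by changing variables from edge weights to dual variables. This is in the spirit of Dyer, Frieze and McDiarmid \cite{DFM}, and of Mordant's \cite{Mor} recent use of the law of the dual variables in the assignment problem. Edmonds' alternating trees \cite{Edm} then give an exact recursion among the resulting integrals (Section \ref{sec.exact}). We cannot evaluate these integrals, so we compare them with one another. In Section \ref{sec.local} we show that the dual variables along a path or cycle can be resampled locally at bounded cost; the estimates resemble Ruelle's \cite{Rue} for unbounded spins. In Section \ref{sec.law} we use the splitting technique of Athreya and Ney \cite{AN} and Nummelin \cite{Num} to cut the cycles into interchangeable blocks. The recursion makes the number of blocks of order $\sqrt n$, and a permutation of $r$ blocks has only odd cycles with probability of order $r^{-1/2}$. Together these facts produce the exponent $1/4$.

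\section{Definitions and Preliminary Facts}
\label{sec.prelim}

\begin{definition}
Given real weights $w_{ij}$ on the pairs of $[n]=\{1,\dots,n\}$, the \emph{matching game} is played on the graph of pairs of positive weight. The \emph{worth} of a coalition is the maximum weight of a matching inside it. The \emph{core} is the set of non-negative divisions of the worth of $[n]$ that give every coalition at least its worth.
\end{definition}

A \emph{fractional matching} is a vector $x\ge 0$ on the edges with $\sum_j x_{ij}\le 1$ for all $i$. It is \emph{perfect} if equality holds for all $i$.

\begin{theorem}[Balinski \cite{Bal}; Deng, Ibaraki and Nagamochi \cite{DIN}]
\label{thm.known}
Every vertex of the fractional matching polytope takes values in $\{0,\frac12,1\}$, and its edges of value $\frac12$ form disjoint odd cycles. The core is non-empty if and only if some maximum weight fractional matching is integral.
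\end{theorem}

\begin{definition}
\label{def.regular}
Let $L\ge1$. The law of a weight $w$, which may depend on $n$, is \emph{$L$-regular} if $\Pr(w>0)\ge n^{-1/2}$ and there is a log-concave probability density $g$ on $\R$ such that, on $(0,\infty)$, $w$ has a density lying between $g/L$ and $Lg$.
\end{definition}

For large $n$ this covers every fixed log-concave density that charges $(0,\infty)$, and every density on $[0,1]$ that is bounded away from $0$ and $\infty$. It also covers uniform or exponential weights on the random graph $G(n,p)$ with $p\ge n^{-1/2}$.

Throughout, $n$ is even and sufficiently large, and the weights are i.i.d.\ and $L$-regular. The maximum weight fractional matching is then almost surely unique. Let $X_n$ be the number of agents on its half-integral cycles. These are the agents whose multiplier in the mechanism of \cite{Vaz} is less than $1$, and the core is non-empty exactly when $X_n=0$. Let $\Delta_n$ be the number of agents other than $1$ that have an incident edge whose optimal value changes when agent $1$ is removed.

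Constants depend only on $L$ unless a subscript indicates otherwise. The letters $C$ and $\kappa$ denote large and small positive constants that may change from line to line. We write $\alpha\lesssim\beta$ for $\alpha\le C\beta$, and $\alpha\asymp\beta$ if also $\beta\lesssim\alpha$.

We first convert weights into normalized costs. Define $a$ by $\int_a^\infty g=1/n$, and put
\[ b=\frac{1}{n\,g(a)},\qquad c_{ij}=\frac{a-w_{ij}}{b},\qquad \Phi(t)=n\int_{a-bt}^\infty g . \]
Define $\tau$ by $\Phi(\tau)=n^{1/3}$. Since $\int_0^\infty g\ge n^{-1/2}/L>n^{-2/3}$, we have $a-b\tau>0$.

Costs above $\tau$ will turn out to be irrelevant, so we simplify them. On $(\tau,\infty)$ we replace $\Phi$ by its tangent line at $\tau$, and we alter the law of the costs there so that its hazard rate is the constant $\Phi'(\tau)/n$. The original and the altered costs are coupled so that $\min(c_{ij},\tau)$ is the same for both. From now on $c_{ij}$ denotes the altered cost, and we write
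\[ F(t)=\Pr(c_{ij}\le t)=1-e^{-H(t)/n},\qquad h=H',\qquad \Psi=\max(1,\Phi). \]

\begin{lemma}
\label{lem.tail}
\begin{enumerate}
\item $\Phi$ is log-concave, $\Phi(0)=1$, $\Phi(t)\le e^t$, and $H\asymp\Phi$.
\item $\Psi(t+t')\le\Psi(t)\Psi(t')$ and $\Psi(t)\ge 1+t/2$.
\item $h(t)$ and $H(t)$ are $\lesssim\min(1,e^t)\Psi(t)$, and $h(t)\gtrsim1$ for $t\ge0$.
\item $H(t-t')\gtrsim\Psi(t)/\Psi(t')-1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Both tails of a log-concave density are log-concave functions \cite{Pre}. So $\Phi$ and $n-\Phi$ are log-concave before the alteration, and attaching the tangent line keeps $\Phi$ log-concave. As $\Phi(0)=\Phi'(0)=1$, we get $\Phi(t)\le e^t$ for all $t$, and for $t,t'\ge0$ we get $\Phi'(t)\le\Phi(t)$ and $\Phi(t+t')\le\Phi(t)\Phi(t')$.

The ratio $\Phi'/(n-\Phi)$ is non-decreasing up to $\tau$, so $\Phi'(t)\le2\Phi'(t')$ whenever $t\le t'$. Hence $\Phi'\ge\frac12$ on $[0,\infty)$, and $\Phi'(t)\le2\Phi(t+1)$ everywhere. Finally, $h\asymp\Phi'$ because a cost exceeds $\tau$ with probability at least $\frac12$. This gives the first three parts. The last follows from $H\gtrsim\Psi-1$.
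\end{proof}

We will study the minimum cost fractional perfect matching on the complete graph. It is almost surely unique, and we call it \emph{the optimum}. A \emph{potential} is a vector $u\in\R^n$ with $u_i+u_j\le c_{ij}$ for all pairs, and an edge is \emph{tight} if equality holds. By LP-duality, a fractional perfect matching is the optimum if and only if its support is tight for some potential. Such potentials are called \emph{optimal}.

\begin{lemma}
\label{lem.transfer}
Let $u$ be a potential with all coordinates below $\tau/2$. Any fractional perfect matching of a set $U$ that uses only tight edges is a maximum weight fractional matching of the game restricted to $U$.
\end{lemma}

\begin{proof}
By the coupling, $u$ is also a potential for the original costs, with the same tight edges. The numbers $v_i=a/2-bu_i$ are positive and satisfy $v_i+v_j\ge w_{ij}$, with equality on tight edges. Now apply complementary slackness.
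\end{proof}

For a vector $u$ of any length, write $\|u\|=\sum_i\Psi(u_i)$. Call a graph \emph{thin} if all its degrees are $1$ or $2$.

\begin{lemma}
\label{lem.typical}
There are constants $t_0,K\ge1$ such that, with probability at least $1-2e^{-n}$, every optimal potential $u$ has the following properties.
\begin{enumerate}
\item Every thin graph of tight edges on more than $n/2$ vertices has at least $n/12$ vertices with $u_i\ge-t_0$.
\item $\|u\|\le Kn$.
\end{enumerate}
\end{lemma}

\begin{proof}
{\bf 1).} The number of edges of cost below $-2t_0$ is binomial with mean $\lesssim ne^{-2t_0}$. For large $t_0$, it is at most $n/12$ except with probability $e^{-n}$. A thin graph on $m$ vertices contains at least $m/3$ disjoint edges. If they are tight, at least $m/3-n/12$ of them have an end with $u_i\ge-t_0$.

{\bf 2).} For a fixed set $U$ with $|U|\ge n/9$, the variables $H(\min_{j\in U}c_{ij})$, $i\notin U$, are independent exponentials of mean at most $9$. Their sum exceeds $Cn$ with probability at most $2^ne^{-Cn/18}$. So for large $C$, except with probability $e^{-n}$, the sum is at most $Cn$ for all such $U$.

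Applying the count in the first part to the support of the optimum, we find two disjoint sets $U_1,U_2$, each of size at least $n/9$, on which $u\ge-t_0$. Every $i$ lies outside one of them, say $U$. Then $u_i\le t_0+\min_{j\in U}c_{ij}$, and so $\Psi(u_i)\lesssim1+H(\min_{j\in U}c_{ij})$. Now sum over $i$.
\end{proof}

We call the costs \emph{typical} if the conclusion of Lemma \ref{lem.typical} holds.

\section{Odd Cycles and Chains}
\label{sec.exact}

\begin{definition}
Let $v_1$ be a vertex on an integral edge of the optimum. A \emph{chain} of length $\ell$ from $v_1$, with $\ell$ even, is a graph consisting of a path $v_1,\dots,v_\ell$ and one closing edge. The edges $v_1v_2,v_3v_4,\dots$ must be integral edges of the optimum. The closing edge joins $v_\ell$ either to a vertex of a half-integral cycle, or to some $v_j$ with $j$ even and $j<\ell$.
\end{definition}

\begin{lemma}
\label{lem.chain}
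Almost surely, for each such $v_1$, exactly one chain from $v_1$ is tight for some optimal potential.
\end{lemma}

\begin{proof}
The optimal potentials all agree on the half-integral cycles, and they form a compact set. Indeed, for each $i$ and each edge $kl$ of the support avoiding $i$ we have $2u_i\le c_{ik}+c_{il}-c_{kl}$, and tightness turns these upper bounds into lower bounds.

Choose an optimal $u$ minimizing $u_{v_1}$. Grow an alternating tree in which $v_1$ is inner and its mate is outer. As long as a tight edge joins an outer vertex to an integrally matched vertex outside the tree, add that vertex as inner and its mate as outer. If in the end a tight edge joins an outer vertex to another outer vertex or to a half-integral cycle, we have a tight chain. Otherwise we could slightly raise $u$ on the outer vertices and lower it by the same amount on the inner ones, contradicting minimality.

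Conversely, the alternating sum of the constraints along a chain gives a lower bound on $u_{v_1}$ that is valid for all optimal potentials. (Edges on a cycle of the chain are taken with coefficient $\pm\frac12$.) This bound is attained if the chain is tight. It is a linear form in the costs, and outside the half-integral cycles its support is exactly the edge set of the chain. So distinct chains almost surely give distinct bounds, and only the largest can be attained.
\end{proof}

A tight chain describes what happens when $v_1$ leaves. Match $v_2v_3,v_4v_5,\dots$ along the path. If the chain closes at $v_j$, stop before $v_j$ and put $\frac12$ on the cycle $v_j,\dots,v_\ell$. If it closes on a half-integral cycle, use the closing edge and match the rest of that cycle integrally. In both cases we obtain a tight fractional perfect matching of $[n]\setminus\{v_1\}$.

Let $p_m$ be the probability that the optimum has exactly $m$ vertices on half-integral cycles. Let $p_{m,\ell}$ be the probability that, in addition, vertex $1$ is not among them and its tight chain has length $\ell$. The indices $m$, $\ell$ and $N=m+\ell$ are always even. By symmetry and Lemma \ref{lem.chain},
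\begin{equation}
\label{eq.rec}
\sum_m p_m=1,\qquad \Bigl(1-\frac mn\Bigr)p_m=\sum_{\ell\ge2}p_{m,\ell}.
\end{equation}

We next write these probabilities as integrals. Let $B$ be a set of vertices with a fixed perfect matching $M$, and let $u=(u_i)$ be values on some vertices outside $B$. Define the random set
\[ D_B(u)=\bigl\{z\in\R^B:\ z_k+z_l\le c_{kl}\text{ with equality on }M,\ \ u_i+z_l\le c_{il}\bigr\}. \]
For $u\in\R^m$ take $B=[n]\setminus[m]$, and put
\[ \alpha_m=\frac{n!\,(n-m-1)!!}{(n-m)!\;n^m},\qquad
\nu_m(u)=\alpha_m\exp\Bigl(-\frac1n\sum_{i<j\le m}H(u_i+u_j)\Bigr)\Pr\bigl(D_B(u)\ne\emptyset\bigr). \]
For a graph $G$ on $[m]$ let
\[ Z(G)=\int_{\R^m}\prod_{ij\in G}h(u_i+u_j)\;\nu_m(u)\,du . \]
Let $\cO_m$ be the set of permutations of $[m]$ all of whose cycles have odd length at least $3$, and let $G_\sigma$ be the undirected graph of $\sigma\in\cO_m$. The set $\cO_0$ consists of the empty permutation. Let $Q$ be the path $m+1,\dots,N$, and let
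\[ J_{m,\ell}=[m]\cup\{m+2,m+4,\dots,N-2\},\qquad |J_{m,\ell}|=\tfrac12(m+N-2). \]

\begin{lemma}
\label{lem.formula}
\[ p_m=\frac1{m!}\sum_{\sigma\in\cO_m}Z(G_\sigma),\qquad
p_{m,\ell}=\frac1{n\,m!}\sum_{\sigma\in\cO_m}\ \sum_{j\in J_{m,\ell}}Z\bigl(G_\sigma\cup Q\cup\{Nj\}\bigr). \]
\end{lemma}

\begin{proof}
Suppose $G$ is a graph on $[m]$ with $k$ components, each containing exactly one cycle, of odd length. The map $u\mapsto(u_i+u_j)_{ij\in G}$ has determinant $\pm2^k$, and a cost has density $\frac1nhe^{-H/n}$. So some potential is tight on $G\cup M$ with probability $2^kZ(G)/(n^m\alpha_m)$.

There are $\binom nm(n-m-1)!!=n^m\alpha_m/m!$ choices for the integral part of the optimum, and a union of $k$ odd cycles arises from $2^k$ permutations. This proves the first formula.

For the second, vertex $1$ lies in the integral part for a fraction $(n-m)/n$ of these choices. There are then $(n-m-2)(n-m-4)\cdots(n-N+2)$ choices for the sequence $v_1=1,v_2,\dots,v_\ell$. A chain that closes on itself arises from two sequences, which cancels the extra factor $2$ in its determinant. It remains to note that
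\[ n^m\alpha_m\,(n-m)(n-m-2)\cdots(n-N+2)=n^N\alpha_N. \qedhere \]
\end{proof}

It is convenient to build Lemma \ref{lem.typical} into the integrands. Let
\[ D_B^*(u)=\Bigl\{z\in D_B(u):\ \sum_{l\in B}(\Psi(z_l)-1)\le Kn\Bigr\},\qquad W_B(u)=\Pr\bigl(D^*_B(u)\neq\emptyset\bigr). \]
The set $D_B^*(u)$ is compact. Define
\[ \nu_m^*(u)=\alpha_m\exp\Bigl(-\frac1n\sum_{i<j\le m}H(u_i+u_j)-(\|u\|-Kn)^+\Bigr)W_B(u), \]
except that $\nu^*_m(u)=0$ if $m>n/2$ and fewer than $n/12$ coordinates of $u$ are at least $-t_0$. This function is symmetric, and $\nu_m^*\le\nu_m$.

Define $Z^*$, $p^*_m$ and $p^*_{m,\ell}$ by using $\nu^*$ in place of $\nu$ in the formulas above. In the proof of Lemma \ref{lem.formula}, the truncation removes mass only from outcomes whose costs are not typical. Therefore
\begin{equation}
\label{eq.error}
0\le p_m-p_m^*\le2e^{-n},\qquad 0\le p_{m,\ell}-p^*_{m,\ell}\le2e^{-n}.
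\end{equation}

\section{Local Estimates for the Potentials}
\label{sec.local}

The first lemma measures the effect on $W_B$ of one more outside vertex, with value $y$.

\begin{lemma}
\label{lem.bulk}
\begin{enumerate}
\item $W_B(u,y)\ge e^{-C\Psi(y)}\,W_B(u)$.
\item If $|B|\ge n/4$ and $\|(u,y)\|\le5Kn$, then $W_B(u,y)\lesssim e^{-\kappa\Psi(y)}\,W_B(u)$.
\item If $|B|\ge n/2$ and $\|u\|\le Kn$, then for all $l\in B$ and all $t$,
\[ \Pr\bigl(z_l>t\text{ for some }z\in D_B^*(u)\bigr)\lesssim e^{-\kappa\Psi(t)}\,W_B(u). \]
\end{enumerate}
\end{lemma}

\begin{proof}
{\bf 1).} Condition on the costs not involving the new vertex, and suppose that $z\in D^*_B(u)$. Then $z$ satisfies the new constraints with probability $\exp(-\frac1n\sum_lH(y+z_l))$. This is at least $e^{-C\Psi(y)}$, since $\|z\|\le(K+1)n$.

{\bf 2).} We impose the $|B|$ new constraints one at a time. At any stage, the constraints from outside $B$ have the form $z_l\le\xi_l$. The $\xi_l$ are independent of each other and of the costs inside $B$, and $\Pr(\xi_l\ge0)\gtrsim1$ because $\|(u,y)\|\le5Kn$. Let $\mathcal E$ be the event that the current feasible set is non-empty, and on $\mathcal E$ let $\lambda_l$ be the minimum of $z_l$ over this set. We claim that there is a constant $t_1$ such that, at every stage,
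\begin{equation}
\label{eq.floor}
\sum_{l\in B}\Pr(\lambda_l<-t_1\mid\mathcal E)\le|B|/4 .
\end{equation}

An edge of $M$ of cost above $t_2$ has an end with $z_l>t_2/2$. So for a large constant $t_2$, the constraint on $\sum_l\Psi(z_l)$ ensures that on $\mathcal E$ at most $|B|/8$ vertices lie on such edges.

Now fix $l$, with mate $l'$. Condition on everything except $\xi_l$ and the costs of the edges at $l$. Let $\theta$ be the maximum of $z_{l'}$ when the coordinate $z_l$ is deleted, together with the linear constraints involving it. (If these constraints are infeasible, then $\mathcal E$ fails.) If $c_{ll'}\le\theta$, we may try to extend a maximizer by $z_l=c_{ll'}-\theta\le0$. This succeeds whenever $\xi_l\ge0$ and $c_{lk}\ge z_k$ for all $k\ne l,l'$. Thus $\mathcal E$ has conditional probability $\gtrsim F(\theta)$. On the other hand, $\lambda_l<-t_1$ forces $c_{ll'}<\theta-t_1$. So the event
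\[ \mathcal E\cap\{c_{ll'}\le t_2,\ \lambda_l<-t_1\} \]
has conditional probability at most $F(\min(t_2,\theta-t_1))$.

Let $t_3\geq t_2$ be a further constant. If $\theta\ge t_3$, the last bound is $\lesssim F(\theta)\Phi(t_2)/\Phi(t_3)$. If $\theta\le t_3$, log-concavity of $\Phi$ shows that it is $\lesssim F(\theta)\Phi(t_3-t_1)/\Phi(t_3)\le F(\theta)e^{t_3-t_1}$. Choosing first $t_3$ and then $t_1$ large, we get $\Pr(c_{ll'}\le t_2,\ \lambda_l<-t_1\mid\mathcal E)\le\frac18$. This proves \eqref{eq.floor}.

By \eqref{eq.floor}, at each stage at least half of the vertices $l$ satisfy $\Pr(\lambda_l\ge-t_1\mid\mathcal E)\ge\frac12$. So in each of the first $|B|/2$ steps we can choose such an $l$ whose new constraint has not yet been imposed. Imposing it multiplies $\Pr(\mathcal E)$ by at most $1-\frac12F(y-t_1)$. Later steps cannot increase $\Pr(\mathcal E)$. Finally, $\Psi(y)\le5Kn$ gives $nF(y-t_1)\gtrsim H(y-t_1)\ge\kappa\Psi(y)-C$.

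{\bf 3).} We may assume $t\ge0$. Let $B'=B\setminus\{l,l'\}$. Taking $z_l=c_{ll'}\le0$ and $z_{l'}=0$, and using the first part, we get
\[ W_B(u)\gtrsim F(0)\,W_{B'}(u,0,0)\gtrsim W_{B'}(u)/n. \]
Suppose $z\in D_B^*(u)$ has $z_l>t$, and let $j=\lfloor z_l\rfloor$ and $j'=\max(0,\lfloor z_{l'}\rfloor)$. Then $\Psi(j)$ and $\Psi(j')$ are at most $Kn+1$, we have $c_{ll'}\le j+j'+2$, and $D^*_{B'}(u,j,j')\ne\emptyset$. Here $l$ and $l'$ serve as outside vertices, and $l'$ is omitted if $j'=0$. By the second part, for given $j$ and $j'$ this has probability
\[ \lesssim\frac1n\,\Psi(j)\Psi(j')\,e^{-\kappa\Psi(j)-\kappa\Psi(j')}\,W_{B'}(u). \]
Sum over $j\ge\lfloor t\rfloor$ and $j'\ge0$, using $\Psi(j)\ge1+j/2$ and $\Psi(\lfloor t\rfloor)\ge\Psi(t)/e$.
\end{proof}

For a thin graph $G$ on $[m]$, let $\Pr_G$ and $\E_G$ refer to the probability density on $\R^m$ proportional to $\prod_{ij\in G}h(u_i+u_j)\,\nu_m^*(u)$. All the estimates below are uniform in $m\le n$ and in $G$.

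\begin{lemma}
\label{lem.resample}
There are constants $\delta,K_1>0$ such that the following hold, with $\psi(y)=\delta(\Psi(y)+|y|)$.
\begin{enumerate}
\item $0<Z^*(G)\le C^m$, and $\E_G\bigl[e^{\sum_i\psi(u_i)};\ \|u\|>K_1n\bigr]\le e^{-n}$.
\item Let $T\ge1$ and $S_1\subseteq S\subseteq[m]$, where $S_1$ contains every vertex of $S$ with a neighbor outside $S$. Let $I=[T,T+1]^{S_1}\times[0,1]^{S\setminus S_1}$. Condition on the coordinates outside $S$, and suppose that they satisfy $\sum_{j\notin S}\Psi(u_j)\le K_1n$, and $|u_j|\le T$ for every outside neighbor $j$ of $S$. Then the conditional density of $u_S$ is at most
\[ C^{|S|}\,C_T^{|S_1|}\,\exp\Bigl(-3\sum_{i\in S}\psi(u_i)\Bigr) \]
times the conditional probability that $u_S\in I$. Here $C$ does not depend on $T$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $S$ and a point $u$ with $\nu_m^*(u)>0$. Let $\nu^S$ be the value of the displayed formula for $\nu_m^*$ when the coordinates in $S$ are deleted from $u$, with $\alpha_m$ and $B$ unchanged. We claim that, for a constant $\gamma\in(0,1)$,
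\begin{equation}
\label{eq.upper}
\nu_m^*(u)\le C^{|S|}\exp\Bigl(-\gamma\sum_{i\in S}\Psi(u_i)\Bigr)\,\nu^S .
\end{equation}
If $m>n/2$, the pairs meeting $S$ contribute at least $\frac12(\frac n{12}-1)\sum_{i\in S}H(u_i-t_0)$ to $\sum H(u_i+u_j)$, and Lemma \ref{lem.tail}(4) gives the claim. If $m\le n/2$, restore the coordinates in $S$ one at a time. If $\|\cdot\|$ is at most $2Kn$ after restoring $u_i$, use Lemma \ref{lem.bulk}(2). If not, the term $(\|\cdot\|-Kn)^+$ has grown by at least $\Psi(u_i)/2$. This proves \eqref{eq.upper}.

Next, let $u'$ agree with $u$ outside $S$ and be non-negative on $S$. Lemma \ref{lem.bulk}(1) and the bound $H(y+y')\lesssim\Psi(y)\Psi(y')$ give
\begin{equation}
\label{eq.lower}
\nu_m^*(u')\ge\exp\Bigl(-C\Bigl(1+\frac{\|u'\|}n\Bigr)\sum_{i\in S}\Psi(u_i')\Bigr)\,\nu^S .
\end{equation}

Finally, put $\varphi(y)=e^{\gamma y/8}\Psi(y)$. By Lemma \ref{lem.tail}, if $\delta$ is small enough then
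\begin{equation}
\label{eq.edge}
h(y+y')\lesssim\varphi(y)\varphi(y'),\qquad \bigl(\varphi(y)+\varphi(y)^2\bigr)e^{-\gamma\Psi(y)}\lesssim e^{-3\psi(y)} .
\end{equation}

{\bf 1).} Take $S=[m]$. Then $\nu^S=\alpha_mW_B(\emptyset)$ is positive. It is at most $1$, because almost surely at most one of the $(n-m-1)!!$ perfect matchings of $B$ has minimum cost. Since all degrees are $1$ or $2$, \eqref{eq.upper} and \eqref{eq.edge} bound the integrand of $Z^*(G)$ by $C^me^{-3\sum\psi(u_i)}\nu^S$. By \eqref{eq.lower}, the integrand is at least $C^{-m}\nu^S$ on $[0,1]^m$. Hence $0<Z^*(G)\le C^m$ and $\E_Ge^{2\sum\psi(u_i)}\le C^n$. As $\sum\psi(u_i)\ge\delta\|u\|$, a large $K_1$ gives the stated bound.

{\bf 2).} Let $u'_S\in I$. Every edge $ij$ of $G$ meeting $S$ has $u'_i+u'_j\ge0$, so $h(u_i'+u_j')\gtrsim1$. Also,
\[ \sum_{i\in S}\Psi(u'_i)\le e|S|+C_T|S_1|,\qquad \|u'\|/n\le K_1+e+C_T|S_1|/n. \]
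Since $|S|\le n$, the exponent in \eqref{eq.lower} is at least $-C|S|-C_T|S_1|$. At most $2|S_1|$ edges leave $S$, and their outer ends have $\varphi(u_j)\le C_T$. By \eqref{eq.upper}--\eqref{eq.edge}, the density at $u$ is therefore at most $C^{|S|}C_T^{|S_1|}e^{-3\sum_S\psi(u_i)}$ times the density at $u'$. Average over the unit cube $I$.
\end{proof}

Fix a function $s\ge0$, which may depend on $n$, such that
\begin{equation}
\label{eq.split}
s(y)s(y')\le h(y+y')\ \text{ for all }y,y',\qquad s\gtrsim1\text{ on }[0,T_n],\ \text{ where }T_n\to\infty .
\end{equation}
A small multiple of the indicator of $[0,\infty)$ will do; in Section \ref{sec.sharp} we make a different choice. Taking $y'=0$ shows that $s\lesssim\Psi$. Given $u$, declare each edge $ij$ of $G$ to be \emph{cut}, independently, with probability $s(u_i)s(u_j)/h(u_i+u_j)$.

\begin{lemma}
\label{lem.local}
Let $G$ be a thin graph on $[m]$.
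\begin{enumerate}
\item $\E_G\exp\bigl(\sum_{i\in J}\psi(u_i)\bigr)\le C^{|J|}$ for every $J\subseteq[m]$.
\item There is a constant $T$ such that $\Pr_G\bigl(u_J\in[T,T+1]^J\bigr)\gtrsim1$ whenever $|J|\le5$.
\item Let $U$ be a union of components of $G$, each with at least three vertices. Let $R$ be the number of vertices of $U$ incident to two cut edges. Then $\E_G2^{-R}\lesssim e^{-\kappa|U|}$.
\end{enumerate}
\end{lemma}

\begin{proof}
{\bf 1).} Let $J\neq\emptyset$. By Lemma \ref{lem.resample}(1) we may restrict to $\|u\|\le K_1n$. Consider the subgraph induced on $J\cup\{i:|u_i|>T\}$, and let $S$ be the union of its components that meet $J$. At most $2|J|$ vertices of $S$ have an outside neighbor, and all outside neighbors have $|u_j|\le T$. By Lemma \ref{lem.resample}(2), a given value of $S$ with $|S\setminus J|=k$ contributes at most
\[ C_T^{|J|}\Bigl(C\int_{|y|>T}e^{-3\psi(y)}\,dy\Bigr)^k\le C_T^{|J|}\,4^{-k} \]
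to the expectation, if $T$ is a large constant. The set $S$ is determined by the lengths of at most $2|J|$ runs starting next to $J$. So there are at most $2^{k+2|J|}$ such sets, and we can sum over $k$.

{\bf 2).} Apply Lemma \ref{lem.resample}(2) with $S=S_1=J$ and integrate over $u_J$. Whenever its hypotheses hold, the conditional probability of $[T,T+1]^J$ is at least a positive constant depending on $T$. By the first part and Lemma \ref{lem.resample}(1), they hold with probability at least $\frac12$ if $T$ is large.

{\bf 3).} Choose $k\ge|U|/7$ disjoint, pairwise non-adjacent \emph{windows} in $U$, each consisting of three consecutive vertices. Call a window \emph{calm} if its outside neighbors have $|u_j|\le T$, and \emph{settled} if its own coordinates lie in $[T,T+1]$. By the first part, fewer than $k/2$ windows are calm with probability at most $C^ke^{-\delta Tk/4}$. Fix $T$ so that this is at most $e^{-k}$.

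Given $u$, each settled window independently has both of its edges cut with probability $\gtrsim1$. So $\E_G[2^{-R}\mid u]$ is at most a product over the windows, with a factor $1-\kappa$ for each settled window and $1$ for each other window. As in the second part, given all coordinates outside a calm window, that window is settled with probability $\gtrsim1$, unless those coordinates already force $\|u\|>K_1n$.

Condition on the coordinates outside all windows, which determines the calm ones, and remove the factors of the calm windows one at a time. We get
\[ \E_G2^{-R}\le e^{-k}+(1-\kappa)^{k/2}+k\,{\Pr}_G(\|u\|>K_1n)\lesssim e^{-\kappa|U|}. \qedhere \]
\end{proof}

By the first two parts, any bounded number of factors $s(u_i)$ or $h(u_i+u_j)$, on at most five vertices, have a product with expectation $\asymp1$ and with bounded moments. In particular, adding an edge to a thin graph changes $Z^*$ by a bounded factor.

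For thin $G$, let $\chi_G$ be the product of $s(u_i)$ over the vertices of degree $1$, and define
\[ \widetilde Z(G)=Z^*(G)\,\E_G\chi_G,\qquad Z_N=\widetilde Z(\text{a path on }[N]). \]
If $G$ is a thin graph on $[N]$ with $k$ components, we can open its cycles and join the resulting paths by changing fewer than $2k$ edges. Since $\nu_N^*$ is symmetric,
\begin{equation}
\label{eq.glue}
C^{-k}Z_N\le Z^*(G)\le C^kZ_N .
\end{equation}

\section{An $n^{-1/4}$ Law for the Core}
\label{sec.law}

For $m,\ell\ge0$ with $N=m+\ell\ge2$, let
\[ Y(m,\ell)=\frac1{m!}\sum_{\sigma\in\cO_m}\widetilde Z(G_\sigma\cup Q), \]
where $Q$ is empty if $\ell=0$. By Lemma \ref{lem.formula} and the remarks above,
\begin{equation}
\label{eq.Y}
Y(0,\ell)=Z_\ell,\qquad p_m^*=Y(m,0),\qquad p^*_{m,\ell}\asymp\frac{m+N-2}{n}\,Y(m,\ell).
\end{equation}
Note that $Y(m,\ell)=0$ for $m=2,4$. The estimate \eqref{eq.glue} loses a constant factor for each cycle, which is too much to determine an exponent. The next lemma avoids this loss.

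\begin{lemma}
\label{lem.cycles}
For $m\ge6$ we have $Y(m,\ell)\asymp Z_N/\sqrt m$.
\end{lemma}

\begin{proof}
On each edge $ij$ of $G_\sigma$, write $h(u_i+u_j)$ as the sum of the cut term $s(u_i)s(u_j)$ and a non-negative remainder, and expand the product. In a given term, let $d$ be the number of vertices on cycles that have no cut edge. Every other cycle, oriented by $\sigma$, breaks at its cut edges into directed paths, which we call \emph{segments}. A segment is even or odd according to its number of vertices. A \emph{block} is a sequence of zero or more even segments followed by one odd segment. Each of these cycles decomposes uniquely into blocks, and the number of its blocks is odd.

Since the cut term factorizes, the integrand does not depend on how the blocks are strung together. Suppose there are $r$ blocks, of which $r_1$ are single vertices. The ways of stringing them into odd cycles of length at least $3$ correspond to the permutations of the blocks that have only odd cycles and fix no single vertex. Denote their number by $r!\,\omega(r,r_1)$. There are $r!$ ways of stringing the same blocks into one directed path. Every directed path with a set of cut edges whose last segment is odd arises exactly once in this way. By the symmetry of $\nu^*_N$,
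\begin{equation}
\label{eq.blocks}
Y(m,\ell)=\sum_d\frac1{d!}\sum_{\sigma\in\cO_d}Z^*(G)\;\E_G\bigl[\chi_G\,\mathbf 1_{\mathcal C}\;\omega(r,r_1)\bigr].
\end{equation}
Here $G=G_\sigma\cup P\cup Q$, where $P$ is the path $d+1,\dots,m$. The event $\mathcal C$ says that $G_\sigma$ has no cut edge and that the last segment of $P$ is odd, and $r,r_1$ count the blocks of $P$. For $d=m$, the path $P$ and the condition on it are absent, and $\omega=1$. The values $d=m-1$ and $d=m-2$ contribute nothing and are omitted.

The sequences $\omega(r,0)$ and $\omega(r,r)$ have generating functions $\sqrt{(1+x)/(1-x)}$ and $e^{-x}\sqrt{(1+x)/(1-x)}$. So, by singularity analysis \cite[Chapter VI]{FS},
\begin{equation}
\label{eq.omega}
\omega(r,0)\sim\sqrt{\frac2{\pi r}},\qquad\omega(r,r)\sim\frac1e\sqrt{\frac2{\pi r}}.
\end{equation}
Clearly $\omega(r,r_1)$ lies between these two quantities.

Every vertex of $P$ with two cut edges ends a block. So Lemma \ref{lem.local}(3), applied to $P$, shows that $r\ge\kappa(m-d)$ except with probability $Ce^{-\kappa(m-d)}$. Hence $\E_G\,\omega^4\lesssim(1+m-d)^{-2}$. The same lemma, applied to $G_\sigma$, gives $\Pr_G(\mathcal C)\lesssim e^{-\kappa d}$. By H\"older's inequality, the expectation in \eqref{eq.blocks} is
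\begin{equation}
\label{eq.holder}
\lesssim{\Pr}_G(\mathcal C)^{1/4}\,(1+m-d)^{-1/2}\lesssim{\Pr}_G(\mathcal C)^{1/4}\sqrt{(d+1)/m}.
\end{equation}
The average of $C^{\text{number of cycles}}$ over all permutations of $[d]$ is $\binom{d+C-1}{d}$, which is polynomial in $d$. Together with \eqref{eq.glue}, this gives
\[ Y(m,\ell)\lesssim\frac{Z_N}{\sqrt m}\sum_d(d+1)^Ce^{-\kappa d}\lesssim\frac{Z_N}{\sqrt m}. \]

For the lower bound, keep only $d=0$. By Lemma \ref{lem.local}(2), with probability $\gtrsim1$ we have $\chi_G\gtrsim1$ and the last edge of $P$ is cut, so that $\mathcal C$ holds. If $m$ exceeds a large constant, we may also require $r\ge\kappa m$, and then $\omega\gtrsim m^{-1/2}$. For bounded $m\ge6$, apply \eqref{eq.glue} to a single $\sigma\in\cO_m$.
\end{proof}

\begin{theorem}
\label{thm.main}
Fix $L\ge1$. Let $n$ be even and let the weights be i.i.d.\ with an $L$-regular law.
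\begin{enumerate}
\item There is a constant $C=C(L)$ such that, for all $n\ge n_0(L)$,
\[ C^{-1}n^{-1/4}\le\Pr(\text{the core is non-empty})\le C\,n^{-1/4}. \]
\item For every $\epsilon>0$ there is $x=x(\epsilon,L)$ such that, for all $n\ge n_0(\epsilon,L)$, both $X_n$ and $\Delta_n$ lie in $[\sqrt n/x,\ x\sqrt n]$ with probability at least $1-\epsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
{\bf 1).} In the following estimates we suppress the exponentially small errors from \eqref{eq.error}. By \eqref{eq.rec}, \eqref{eq.Y} and Lemma \ref{lem.cycles}, we have $p_m\asymp Z_m/\sqrt m$ for $m\ge6$, and
\begin{equation}
\label{eq.key}
n\,p_0\asymp\sum_{N\ge4}NZ_N,\qquad (n-m)\,Z_m\asymp\sum_{N>m}NZ_N\quad(m\ge6).
\end{equation}
Let $\Lambda=\sum_{N\ge4}NZ_N$. Then $p_0\lesssim\Lambda/n$, and $Z_m\lesssim\Lambda/n$ for $6\le m\le n/2$. Splitting the sum at $\sqrt n$, we get
\[ 1=\sum_mp_m\lesssim\frac\Lambda n\sum_{m\le\sqrt n}\frac1{\sqrt{m+1}}+n^{-3/4}\sum_{m>\sqrt n}mZ_m\lesssim\Lambda n^{-3/4}. \]

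Since $Z_4\lesssim1$ by Lemma \ref{lem.resample}(1), we have $\sum_{4\le N\le\eta\sqrt n}NZ_N\lesssim1+\eta^2\Lambda$. For a small constant $\eta$, this sum is at most $\Lambda/2$. So \eqref{eq.key} gives $p_0\gtrsim\Lambda/n$, and $Z_m\gtrsim\Lambda/n$ for $6\le m\le\eta\sqrt n$. Summing $p_m$ over this range yields $1\gtrsim\Lambda n^{-3/4}$. Thus
\begin{equation}
\label{eq.order}
\Lambda\asymp n^{3/4},\qquad p_0\asymp n^{-1/4},\qquad Z_m\lesssim n^{-1/4}\quad(6\le m\le n/2).
\end{equation}
It also follows that
\begin{equation}
\label{eq.mtail}
\sum_{m>x\sqrt n}p_m\lesssim x^{-3/2}.
\end{equation}

We now return to the game. By \eqref{eq.mtail}, more than $n/2$ vertices lie on half-integral cycles with probability $O(n^{-3/4})$. For $m\le n/2$, consider the event that the costs are typical, there are $m$ such vertices, and some optimal potential has a coordinate at least $\tau/2$. We have $\Psi(\tau/2)\ge\Psi(\tau)^{1/2}=n^{1/6}$. Apply Lemma \ref{lem.local}(1) to the vertices on cycles and Lemma \ref{lem.bulk}(3) to the others. This shows that the event has probability $\lesssim p_m^*\,n\exp(-\kappa n^{1/6})$.

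So, with probability $1-O(n^{-3/4})$, Lemma \ref{lem.transfer} applies to every optimal potential. In that case the optimum is the maximum weight fractional matching of the game. By Theorem \ref{thm.known},
\begin{equation}
\label{eq.game}
\Pr(\text{the core is non-empty})=p_0+O(n^{-3/4}),
\end{equation}
which proves the first part.

{\bf 2).} Multiply the second relation in \eqref{eq.key} by $m^k$ and sum over $m$. This gives $\sum_{N\ge8}N^{k+2}Z_N\le C_k\,n\sum_{m\ge6}m^kZ_m$. By induction from $k=1$,
\begin{equation}
\label{eq.moments}
\sum_{N\ge4}N^kZ_N\le C_k\,n^{k/2+1/4}\qquad(k=1,3,5,\dots).
\end{equation}

The claim about $X_n$ follows from \eqref{eq.mtail} and the bound $\sum_{m\le\sqrt n/x}p_m\lesssim x^{-1/2}+n^{-1/4}$, which comes from \eqref{eq.order}. In particular, vertex $1$ lies on a half-integral cycle with probability $o(1)$.

Suppose it does not, and that its tight chain has length $\ell$. When Lemma \ref{lem.transfer} applies, the matching described after Lemma \ref{lem.chain} is the almost surely unique maximum weight fractional matching without agent $1$. Hence $\ell-1\le\Delta_n\le N$. Now $p_{m,\ell}\lesssim NZ_N/(n\sqrt{m+1})$. So, for fixed $x,y>0$, \eqref{eq.moments} and \eqref{eq.order} give
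\[ \sum_{m+\ell>x\sqrt n}p_{m,\ell}\lesssim\frac1n\sum_{N>x\sqrt n}N^{3/2}Z_N\lesssim x^{-3/2},
\qquad\sum_{m\le x\sqrt n,\ \ell\le y\sqrt n}p_{m,\ell}\lesssim\sqrt x\,y\,(x+y)+o(1). \]
Choose $x$ large and then $y$ small.
\end{proof}

The theorem does not hold for all continuous laws.

\begin{example}
\label{ex.heavy}
Let $\log w_{ij}$ be uniform on $[0,n^6]$. With probability $1-o(1)$, any two weights differ by a factor of more than $n^2$. The heaviest half-integral matching is then the lexicographically largest one, which is the greedy integral matching. So the core is non-empty with probability $1-o(1)$.
\end{example}

\section{How Universal is the Constant?}
\label{sec.sharp}

\begin{definition}
A log-concave density $g$ has a \emph{Gumbel-type tail} if $g(x)>0$ for all large $x$ and, with $b(x)=g(x)^{-1}\int_x^\infty g$,
\[ \lim_{x\to\infty}\frac{g(x+t\,b(x))}{g(x)}=e^{-t}\qquad\text{for every }t\in\R. \]
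\end{definition}

The standard Gaussian density satisfies this with $b(x)\sim1/x$. The standard exponential, logistic and Gumbel densities satisfy it with $b(x)\to1$.

In this section the weights have a fixed density $g$ of this kind. Then $\Phi'(t)\to e^t$ as $n\to\infty$, and by concavity of $\log g$ the convergence is locally uniform. So there are $\epsilon_n\to0$ and $T_n\to\infty$ with $|h(t)e^{-t}-1|\le\epsilon_n$ for $|t|\le2T_n$. We choose
\[ s(y)=(1-\epsilon_n)\,e^y\,\mathbf 1_{\{|y|\le T_n\}}, \]
which satisfies \eqref{eq.split}.

By Lemma \ref{lem.local}(1), uniformly over thin graphs, each edge is now cut with probability $1-o(1)$. Similarly, in the expectation of a bounded number of factors $s$ and $h$, replacing $h(u_i+u_j)$ by $s(u_i)s(u_j)$ causes an error $o(1)$.

\begin{lemma}
\label{lem.sharp}
\begin{enumerate}
\item Uniformly for $m\ge n^{1/4}$, $\ Y(m,\ell)=(1+o(1))\,e^{-1}\sqrt{2/(\pi m)}\;Z_N$.
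\item Uniformly for $N\le n^{2/3}$, $\ p^*_{m,\ell}=(1+o(1))\,(m+N-2)\,Y(m,\ell)/n$.
\end{enumerate}
\end{lemma}

\begin{proof}
{\bf 1).} We use \eqref{eq.blocks}. For $d>0$ we have $\Pr_G(\mathcal C)=o(1)$. By \eqref{eq.holder} and dominated convergence, these terms contribute $o(Z_N/\sqrt m)$.

For $d=0$, the event $\mathcal C$ has probability $1-o(1)$. Any three consecutive cut edges produce a single-vertex block, so $r/m$ and $r_1/m$ tend to $1$ in probability. Counting the permutations that fix one of the other $r-r_1$ blocks gives
\[ 0\le\omega(r,r_1)-\omega(r,r)\le\frac{r-r_1}r\,\omega(r-1,0). \]
By \eqref{eq.omega}, $\sqrt m\,\omega(r,r_1)$ therefore tends to $e^{-1}\sqrt{2/\pi}$ in probability, and it is bounded in $L^4$. Finally, $\widetilde Z(P\cup Q)=(1+o(1))Z_N$, as one sees by joining $P$ to $Q$.

{\bf 2).} Let $G=G_\sigma\cup Q$, let $i=m+1$, and let $j\in J_{m,\ell}$. In $G$, vertex $i$ has degree $1$ and vertex $j$ has degree $2$, and neither equals $N$. By Lemma \ref{lem.formula} it suffices to show that, uniformly,
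\begin{equation}
\label{eq.two}
\E_G\bigl[s(u_N)\bigl(s(u_j)-2s(u_i)\bigr)\bigr]=o(1).
\end{equation}
Write $y=u_i$ and $y'=u_j$, and let $u^\circ$ consist of the other coordinates. Put
\[ \rho=e^y+e^{y'},\qquad v=e^{y'}/\rho . \]
Fix a large $T$. Let $\mathcal A$ be the event that $e^{-T}\le\rho\le e^T$, that $e^{-T}\le v\le1-e^{-T}$, that $\|u^\circ\|\le n^{3/4}$, and that $|u_k|\le T$ for all other neighbors $k$ of $i$ and $j$. By Lemma \ref{lem.local}(1), $\Pr_G(\mathcal A^c)\lesssim e^{-\kappa T}+n^{-1/12}$.

We claim that on $\mathcal A$ the two vertices act on $B$ like a single vertex:
\begin{equation}
\label{eq.merge}
W_B(u^\circ,y,y')=(1+o(1))\,W_B(u^\circ,\log\rho).
\end{equation}
On each side, we add to $D_B^*(u^\circ)$ independent constraints $z_l\le\xi_l$. The hazard rate of $\xi_l$ at $t$ is $(h(y+t)+h(y'+t))/n$ on the left and $h(\log\rho+t)/n$ on the right. Given $D_B^*(u^\circ)$, only $\min(\xi_l,\beta_l)$ matters, where $\beta_l$ is the maximum of $z_l$ on that set. Realize the two versions of $\xi_l$ as the first points of coupled Poisson processes. The two minima then differ with probability at most the integral, up to $\beta_l$, of the absolute difference of the hazard rates.

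By Lemma \ref{lem.bulk}(3), the two probabilities in \eqref{eq.merge} therefore differ by
\[ \lesssim W_B(u^\circ)\int_\R e^{-\kappa\Psi(t)}\,\bigl|h(y+t)+h(y'+t)-h(\log\rho+t)\bigr|\,dt . \]
Since $h(t)\to e^t$ locally uniformly, the integral is $o(1)$, uniformly on $\mathcal A$, by Lemma \ref{lem.tail}(3) and dominated convergence. By Lemma \ref{lem.bulk}(1), both probabilities are at least $\kappa_TW_B(u^\circ)$. This proves \eqref{eq.merge}.

On $\mathcal A$, the edges of $G$ at $i$ and $j$ contribute $(1+o(1))e^{y+2y'}$ times a function of $u^\circ$. The terms $H(\cdot)/n$ of $\nu_N^*$ that involve $i$ or $j$ sum to $o(1)$, and $\|u\|\le Kn$. Also $e^{y+2y'}\,dy\,dy'=\rho^2v\,d\rho\,dv$. So on $\mathcal A$ the density of $(u^\circ,\rho,v)$ is $(1+o(1))\,v$ times a function of $(u^\circ,\rho)$.

Now $s(u_j)-2s(u_i)=\rho(3v-2)+o(1)$ on $\mathcal A$, and $\int_0^1(3v-2)\,v\,dv=0$. Since $\E_G[s(u_N)\rho;\mathcal A]\lesssim1$, the event $\mathcal A$ contributes $O(e^{-T})+o(1)$ to \eqref{eq.two}. Its complement contributes $O(e^{-\kappa T})+o(1)$, by the Cauchy--Schwarz inequality. Let $n\to\infty$ and then $T\to\infty$.
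\end{proof}

\begin{theorem}
\label{thm.sharp}
Let the weights be i.i.d.\ with a fixed log-concave density that has a Gumbel-type tail. As $n\to\infty$ through even values,
\[ \Pr(\text{the core is non-empty})\sim\frac{2^{3/4}\,e\,\sqrt\pi}{\Gamma(1/4)}\;n^{-1/4}. \]
Moreover, $X_n/\sqrt n$ converges in distribution to the law on $(0,\infty)$ whose $k$-th moment is
\[ 2^{-k/2}\,\Gamma\bigl(k+\tfrac12\bigr)\Big/\Gamma\bigl(\tfrac{k+1}2\bigr). \]
\end{theorem}

\begin{proof}
Let $\mu_n$ be the measure with mass $n^{-1/4}Z_N$ at $N/\sqrt n$, for each even $N\ge6$. By \eqref{eq.order} and \eqref{eq.moments}, we have $\mu_n((0,x])\lesssim x$ for $x\le1$, all positive moments of $\mu_n$ are bounded, and its first moment is $\asymp1$. So every subsequence has a further subsequence along which $\mu_n$ converges to a non-zero measure $\mu$ on $(0,\infty)$, with convergence of the moments $\mu(k)=\int x^k\,d\mu$ for all real $k>-1$. We work along such a subsequence.

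By \eqref{eq.moments}, the terms with $N>n^{2/3}$ contribute $O(n^{-10})$ to \eqref{eq.rec}. So Lemma \ref{lem.sharp} gives, uniformly for $m/\sqrt n$ in any compact subset of $(0,\infty)$,
\[ nZ_m=(1+o(1))\sum_{N>m}(m+N)Z_N+O(n^{-5}). \]
Multiply by $n^{-5/4}(m/\sqrt n)^k$ and sum over the even $m$ in this range. Let $n\to\infty$, and then let the compact set exhaust $(0,\infty)$. We obtain
\[ \mu(k)=\int\frac12\int_0^{x}y^k(y+x)\,dy\,d\mu(x)=\frac{2k+3}{2(k+1)(k+2)}\;\mu(k+2)\qquad(k>-1). \]

The function
\[ \mu_0(k)=2^{-k/2}\,\Gamma(k+1)\big/\Gamma\bigl(\tfrac k2+\tfrac34\bigr) \]
satisfies the same recursion, so $\mu/\mu_0$ has period $2$. We now argue as in the Bohr--Mollerup theorem. Moments are log-convex in $k$, so for $0<\theta<2$ and $k>1$,
\[ \Bigl(\frac{\mu(k)}{\mu(k-2)}\Bigr)^{\theta/2}\le\frac{\mu(k+\theta)}{\mu(k)}\le\Bigl(\frac{\mu(k+2)}{\mu(k)}\Bigr)^{\theta/2}. \]
Hence $\mu(k+\theta)/\mu(k)\sim k^{\theta/2}$ as $k\to\infty$. By Stirling's formula the same holds for $\mu_0$. The periodic function $\mu/\mu_0$ is therefore constant.

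Finally, apply Lemma \ref{lem.sharp} to the first identity in \eqref{eq.rec}, and to the second with $m=0$. This gives
\[ 1=\frac1e\sqrt{\frac2\pi}\;\mu(-\tfrac12),\qquad n^{1/4}p_0\to\mu(1). \]
Since $\mu_0(-\frac12)=2^{1/4}$ and $\mu_0(1)=2^{3/2}/\Gamma(\frac14)$, we find that $\mu(1)=2^{3/4}e\sqrt\pi/\Gamma(\frac14)$. This value does not depend on the subsequence, and \eqref{eq.game} gives the first claim.

In the same way, $\sum_m(m/\sqrt n)^kp_m$ tends to $\mu_0(k-\frac12)/\mu_0(-\frac12)$, which is the stated moment. These moments satisfy Carleman's condition, so they determine the limit law. As shown before \eqref{eq.game}, the law of $X_n$ is within $O(n^{-3/4})$ of $(p_m)$ in total variation. This gives the second claim.
\end{proof}

\section{Discussion}

For regular weights and even $n$, an empty core is the rule, so an approximate notion such as that of \cite{Vaz} is needed in most large games. Its cost typically falls on a fraction of order $n^{-1/2}$ of the agents, and all the others keep the multiplier $1$.

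Our assumptions exclude polynomial tails, and Example \ref{ex.heavy} shows that the $n^{-1/4}$ law fails for sufficiently spread-out weights. Does it hold for Pareto weights of every index?

The proof of Lemma \ref{lem.cycles} relies on the symmetry among agents. Suppose instead that agents have finitely many types, and that the law of $w_{ij}$ depends on the two types. The market may then split into several nearly independent parts, some of them bipartite. It would be interesting to know how this structure determines the exponent.

\end{document}
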